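# A Short Proof of the Error Bounds for the Model Confidence Set Statistic with an Estimated Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose** - We give a simpler proof of the main result, Theorem 2, of Martinoli, Seri and Tonati (2026). It bounds the error of the chi-square approximation to a Wald statistic whose covariance matrix is estimated.

**Design/methodology/approach** - We compare the statistics with estimated and true covariance through their ratio. The rates for the true covariance, which the original proof quotes, are derived by a direct Fourier argument.

**Findings** - We recover all four parts of the theorem, for i.i.d. observations satisfying the null hypothesis and with a nonsingular covariance matrix of contrasts. With at least three alternatives, a relative covariance error $\lambda\le\frac12$ costs a term of order $\lambda$, instead of $\lambda|\ln\lambda|^{1/2}$.

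**Research limitations/implications** - In the convergence rates, the number of alternatives and the law of the observations are fixed, and the constants depend on both.

**Originality/Value** - The covariance bounds follow from one elementary inequality, with no optimization. The full proof uses no Berry–Esséen theorem and no limit theorem for quadratic forms.

**Keywords:** Model confidence set; Wald statistic; Covariance estimation; Chi-square approximation

## 1 Introduction

The sample average approximation method selects, among $m$ alternatives, the one with the smallest empirical mean over $n$ observations (Kleywegt *et al.*, 2002). Martinoli *et al.* (2026) measure the uncertainty of this choice with the Model Confidence Set of Hansen *et al.* (2011). Each step of their procedure is a Wald test of equality of means, possibly based on a shrinkage estimator of the covariance matrix.

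Their Theorem 2 describes the null distribution of the test statistic for i.i.d. data with nondegenerate contrasts. Part (i) concerns the true covariance matrix. It gives the rate $n^{-1/2}$ under three moments, and the rate $n^{-1}$ under four moments when $m\ge10$. Parts (ii)–(iv) bound the effect of estimating the matrix when $m>2$.

The original proof takes (i) from Bentkus (2003) and Bentkus and Götze (1999). For (ii)–(iv), it controls the difference of two standardized vectors, splits the error into a shell probability and a tail probability, and optimizes the split through the Lambert function. We know of no other proof of these three parts.

We simplify the proof in two ways.

First, we use the fact that estimation changes the statistic by a factor close to one. On the logarithmic scale this is a small translation, so that one density bound suffices. The device is standard. Here it proves (ii)–(iv) in a few lines and removes a logarithmic factor. A reader who quotes (i), as the original proof does, needs only Section 6.1.

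Second, we prove (i) as well, so that no difficulty is left inside a citation. The rate $n^{-1}$ in dimension at least nine is due to Bentkus and Götze (1997), whose fifty-page paper involves a reduction to lattice-valued vectors. Götze and Zaitsev (2014) reach dimension five through the geometry of numbers, and Naumov *et al.* (2026) obtain dimension-free bounds using Gaussian lattice sums. These results are stronger than (i). For (i) itself, two short lemmas are enough and no lattice appears.

Several ideas in this second argument are borrowed:

- The multiplicative inequality for characteristic functions, and its use to bound level sets, are due to Bentkus and Götze (1997). Random signs are also a standard tool in that literature.
- The symmetrization in Lemma 4 goes back to Weyl (1916) and Götze (1979). The separation of the large values of a characteristic function goes back to Esséen (1945).
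- Lemma 3 and the smoothing of balls are reduced versions of classical arguments (Bhattacharya and Ranga Rao, 1976).

The savings come from treating the low frequencies with one kernel and Fresnel's formula, and from working directly with sums of random signs at the high frequencies.

Sections 2 and 3 fix the notation and the setting, Section 4 states the theorem, and Section 5 concludes. All proofs are in Section 6.

## 2 Notation

Vectors and matrices are in bold, and a prime denotes transposition. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Kolmogorov distance is
$$\Delta(X,X_0):=\sup_{t\in\mathbb R}|\mathbb P(X\le t)-\mathbb P(X_0\le t)|.$$
We set $d:=m-1$, let $\mathbf G\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and write $F$ and
$$f(x)=\frac{x^{d-1}e^{-x^2/2}}{2^{d/2-1}\Gamma(d/2)},\qquad x>0,$$
for the distribution function and the density of $\|\mathbf G\|$. We use $\Gamma(a,x)$ for the upper incomplete gamma function and $W_{-1}$ for the branch of the Lambert function with values in $(-\infty,-1]$. The Fourier transform is $\mathcal Fh(\boldsymbol\xi):=\int e^{i\boldsymbol\xi'\mathbf x}h(\mathbf x)\,d\mathbf x$. A *sign* is a random variable uniform on $\{-1,1\}$.

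## 3 The Context

### 3.1 *Definitions*

Let $\mathbf x_j\in\mathbb R^m$ collect the outcomes of the $m\ge2$ alternatives in replication $j$. Put $\widehat{\boldsymbol\mu}:=\frac1n\sum_{j=1}^n\mathbf x_j$, and let $\mathbf A$ be the $(d\times m)$-matrix such that $\mathbf{Ax}=(x_1-x_2,\dots,x_1-x_m)'$. We make two assumptions.

**A1** The vectors $\mathbf x_j$ are i.i.d., with mean $\boldsymbol\mu$ and finite covariance matrix $\boldsymbol\Sigma$.

**A2** The null hypothesis $\mathbf A\boldsymbol\mu=\mathbf 0$ holds, and $\mathbf V:=\mathbf A\boldsymbol\Sigma\mathbf A'$ is nonsingular.

Assumption A2 is implicit in the original statement, which inverts $\mathbf V$ and has a central chi-square limit. The vectors $\mathbf z_j:=\mathbf V^{-1/2}\mathbf A\mathbf x_j$ are then centered, with identity covariance. The statistic based on the true covariance is
$$W:=n(\mathbf A\widehat{\boldsymbol\mu})'\mathbf V^{-1}(\mathbf A\widehat{\boldsymbol\mu})=\|\mathbf Y\|^2,\qquad \mathbf Y:=n^{-1/2}\sum_{j=1}^n\mathbf z_j .$$

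### 3.2 *Estimation*

Let $\widehat{\boldsymbol\Sigma}$ be any estimator such that $\widehat{\mathbf V}:=\mathbf A\widehat{\boldsymbol\Sigma}\mathbf A'$ is positive definite. Its dependence on the data is unrestricted. The feasible statistic and the relative error of the estimator are
$$\widehat W:=n(\mathbf A\widehat{\boldsymbol\mu})'\widehat{\mathbf V}^{-1}(\mathbf A\widehat{\boldsymbol\mu}),\qquad \Lambda:=\big\|\mathbf V^{1/2}\widehat{\mathbf V}^{-1/2}-\mathbf I\big\|.$$

## 4 The Error of the Chi-Square Approximation

For $m>2$ and $0<\lambda\le\frac12$, define
$$M_m:=\frac{(m-2)^{\frac{m-2}2}e^{-\frac{m-2}2}}{2^{\frac{m-3}2}\Gamma\left(\frac{m-1}2\right)},\qquad s_\lambda:=\sqrt{-(m-2)\,W_{-1}\left(-\frac{(2\lambda)^{\frac2{m-2}}}{e}\right)},$$
$$B_m(\lambda):=2M_m\lambda s_\lambda+\frac{\Gamma\left(\frac{m-1}2,\frac{s_\lambda^2}2\right)}{\Gamma\left(\frac{m-1}2\right)},\qquad K_m:=2M_m\sqrt{m-2}.$$
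The quantity $B_m(\lambda)$ is exactly the sum of the two Lambert terms in Theorem 2 of Martinoli *et al.* (2026).

**Theorem 1.** *Assume A1 and A2.*

*(i) For fixed $m$ and a fixed law of $\mathbf x_1$,*
$$\Delta(W,\chi^2_{m-1})=\begin{cases}O(n^{-1/2}),&\text{if } m\ge2 \text{ and } \mathbb E\|\mathbf z_1\|^3<\infty,\\ O(n^{-1}),&\text{if } m\ge10 \text{ and } \mathbb E\|\mathbf z_1\|^4<\infty.\end{cases}$$

*In the remaining parts, $m>2$, $\lambda\in(0,\frac12]$ is deterministic, and $R_{m,n}$ is any upper bound on $\Delta(W,\chi^2_{m-1})$.*

*(ii) If $\Lambda\le\lambda$ almost surely, then*
$$\Delta(\widehat W,W)\le 2R_{m,n}+K_m\lambda .$$
*Moreover, $K_m\lambda\le B_m(\lambda)$ for every $\lambda\in(0,\frac12]$, and $B_m(\lambda)\sim2^{3/2}M_m\lambda|\ln\lambda|^{1/2}$ as $\lambda\to0$ with $m$ fixed.*

*(iii) For every $q>0$, with no restriction on $\Lambda$,*
$$\Delta(\widehat W,W)\le 2R_{m,n}+K_m\lambda+\frac{\mathbb E\Lambda^q}{\lambda^q}.$$

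*(iv) The bounds in (ii) and (iii) also hold for $\Delta(\widehat W,\chi^2_{m-1})$, with $R_{m,n}$ in place of $2R_{m,n}$.*

**Remark 2.** *(i) The original theorem follows by increasing $K_m\lambda$ to $B_m(\lambda)$, and the coefficient of $R_{m,n}$ to 3 in (ii)–(iii) and to 4 in (iv). The threshold in (iii) is called $\mu$ there. In the limiting case $\lambda=0$ of (ii), $\widehat W=W$.*

*(ii) The order $\lambda$ cannot be improved. For Gaussian data and $\widehat{\boldsymbol\Sigma}=(1-\lambda)^{-2}\boldsymbol\Sigma$, one can take $R_{m,n}=0$, while $\Lambda=\lambda$ and*
$$\Delta(\widehat W,W)\ge F\big(\sqrt d/(1-\lambda)\big)-F(\sqrt d)\sim\sqrt d\,f(\sqrt d)\,\lambda\qquad(\lambda\to0).$$

*(iii) Like the original statement, part (i) asserts orders in $n$. Our proof does not track the constants. The explicit bounds in the papers cited in Section 1 can be used as $R_{m,n}$ in (ii)–(iv).*

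## 5 Conclusions

Under A1 and A2, the effect of covariance estimation on the Wald statistic is controlled by the sensitivity of the chi distribution to a change of scale. This yields the bounds of Martinoli *et al.* (2026) directly, and in a sharper form. For fixed $m$ and a fixed law, the two rates entering these bounds also have short proofs from textbook tools.

## 6 Proofs

### 6.1 *The Estimated Covariance Matrix*

**Proof of Theorem 1 (ii)–(iv).** Put $a:=1/(1-\lambda)\ge1+\lambda$. We have $\widehat W^{1/2}=\|\widehat{\mathbf V}^{-1/2}\mathbf V^{1/2}\mathbf Y\|$ and, by transposition, $\|\widehat{\mathbf V}^{-1/2}\mathbf V^{1/2}-\mathbf I\|=\Lambda$. Hence
$$\|\mathbf Y\|/a\le\widehat W^{1/2}\le a\|\mathbf Y\|\qquad\text{on }\{\Lambda\le\lambda\}.$$
It follows that, for $r\ge0$,
$$F(r/a)-R_{m,n}-\mathbb P(\Lambda>\lambda)\le\mathbb P(\widehat W^{1/2}\le r)\le F(ar)+R_{m,n}+\mathbb P(\Lambda>\lambda).$$
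The maximum of $f$ is $f(\sqrt{d-1})=M_m$, and $xf(x)$ is largest at $x=\sqrt d$. Therefore, for every $r>0$,
$$F(ar)-F(r)=\int_r^{ar}xf(x)\,\frac{dx}x\le\sqrt d\,M_m\ln a\le(2\ln2)\sqrt d\,M_m\lambda\le K_m\lambda .$$
Here we used the convexity of $-\ln(1-\lambda)$ on $[0,\frac12]$, and then $(\ln2)^2<\frac12\le\frac{d-1}d$. Applying this at $r$ and at $r/a$ gives
$$\Delta(\widehat W,\chi^2_d)\le R_{m,n}+K_m\lambda+\mathbb P(\Lambda>\lambda).$$
The last term vanishes in case (ii), and it is always at most $\lambda^{-q}\mathbb E\Lambda^q$. This proves (iv). The triangle inequality adds one $R_{m,n}$ and gives the bounds in (ii) and (iii).

Finally, $W_{-1}\le-1$ gives $s_\lambda\ge\sqrt{m-2}$, so that $K_m\lambda\le B_m(\lambda)$. The equation defining $W_{-1}$ reads $f(s_\lambda)=2M_m\lambda$. Thus, as $\lambda\to0$, we have $s_\lambda^2\sim2|\ln\lambda|$, while the second term of $B_m(\lambda)$ is $1-F(s_\lambda)\sim f(s_\lambda)/s_\lambda=o(\lambda)$. QED

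### 6.2 *Two Lemmas*

The rest of the paper proves (i). Besides elementary Fourier analysis, we use two textbook inequalities.

- *Smoothing inequality* (Esséen, 1945). Let $X,X_0$ have characteristic functions $\psi,\psi_0$, and let $X_0$ have a density bounded by $b$. For every $T>0$, $\Delta(X,X_0)$ is at most an absolute constant times $\int_0^T|\psi(u)-\psi_0(u)|\,du/u+b/T$.
- *Hoeffding's inequality* (Hoeffding, 1963). A sum of $N$ independent variables, each confined to an interval of length $\ell$, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(N\ell^2)}$.

We take $n$ large. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, on the law of $\mathbf z_1$, on the kernels chosen below and on the order of a derivative, but not on $n$.

Let $p\in\{3,4\}$ be such that $\mathbb E\|\mathbf z_1\|^p<\infty$, and set
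$$\mathbf y_j:=\mathbf z_j1\{\|\mathbf z_j\|\le\sqrt n\},\qquad\mathbf S:=n^{-1/2}\sum_{j=1}^n\mathbf y_j .$$
Since $\mathbb P(\mathbf S\ne\mathbf Y)\le n^{1-p/2}\mathbb E\|\mathbf z_1\|^p$, it suffices to prove (i) for $\|\mathbf S\|^2$. The inequality $t^\ell\le t^p$ holds if $t>1$ and $\ell\le p$, and also if $0\le t\le1$ and $\ell\ge p$. Applying it to $t=\|\mathbf z_1\|/\sqrt n$ gives the following property.

**(M)** The moments of orders one and two of $\mathbf y_1/\sqrt n$ and $\mathbf G/\sqrt n$ differ by $O(n^{-p/2})$. Their absolute moments of any fixed order $\ell\ge p$ are $O(n^{-p/2})$.

When four moments exist, (M) holds for both values of $p$.

Let $\nu$ be the law of $\mathbf S$ minus the law of $\mathbf G$. A *kernel* is a real, even Schwartz function $k$ on $\mathbb R^d$ with integral one, such that $\mathcal Fk$ vanishes outside $\{\|\boldsymbol\xi\|\le c_0\}$. The small constant $c_0$ is fixed in the next proof. We put
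$$k_n(\mathbf x):=n^{d/2}k(\sqrt n\,\mathbf x),\qquad h:=\nu*k_n,\qquad h_0(\mathbf x):=\tfrac12\big(h(\mathbf x)+h(-\mathbf x)\big).$$

**Lemma 3.** *For each kernel, $\int|h|\le Cn^{-1/2}$. If $p=4$, then also $\int\|\mathbf x\|^2|h_0|+\int|\mathcal Fh_0|\le Cn^{-1}$.*

**Proof.** Let $\phi$ and $\gamma(\boldsymbol\xi)=e^{-\|\boldsymbol\xi\|^2/(2n)}$ be the characteristic functions of $\mathbf y_1/\sqrt n$ and $\mathbf G/\sqrt n$. Put $\delta:=\phi-\gamma$ and $\phi_s:=\gamma+s\delta$ for $0\le s\le1$. By (M) and Taylor's formula at the origin, for each multi-index $\alpha$,
$$\begin{aligned}|\partial^\alpha\delta|&\le Cn^{-3/2}(1+\|\boldsymbol\xi\|^3),\\ |\partial^\alpha\operatorname{Re}\delta|&\le Cn^{-2}(1+\|\boldsymbol\xi\|^4)&&\text{if }p=4,\\ |\partial^\alpha\phi_s|&\le Cn^{-1}(1+\|\boldsymbol\xi\|)&&\text{if }\alpha\ne0.\end{aligned}$$
The second line uses that $\operatorname{Re}\delta$ is even, so that its third derivatives vanish at the origin.

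If $c_0$ is small, the first line gives $|\phi_s|\le1+C/n-\|\boldsymbol\xi\|^2/(4n)$ for $\|\boldsymbol\xi\|\le c_0\sqrt n$. By the third line and the product rule, each derivative of $\gamma^{n-1}$ or $\phi_s^{n-2}$ is bounded on this ball by a fixed polynomial in $\|\boldsymbol\xi\|$ times $e^{-\|\boldsymbol\xi\|^2/8}$. Taylor's formula in $s$ gives
$$\phi^n-\gamma^n=n\gamma^{n-1}\delta+n(n-1)\delta^2\int_0^1(1-s)\phi_s^{n-2}\,ds .$$
Now $\mathcal Fh=(\phi^n-\gamma^n)\,\mathcal Fk(\cdot/\sqrt n)$ and $\mathcal Fh_0=\operatorname{Re}\mathcal Fh$, where $\gamma$ and $\mathcal Fk$ are real. Hence $\mathcal Fh$ and each of its derivatives have $L^1$ norm $O(n^{-1/2})$. For $p=4$, the same holds for $\mathcal Fh_0$ with $O(n^{-1})$. By Fourier inversion, $(1+\|\mathbf x\|)^{d+3}|h|$ and $(1+\|\mathbf x\|)^{d+3}|h_0|$ are uniformly of these respective orders. QED

For the second lemma, fix $L\ge1$ and put $\kappa:=17/4$. Call a block of $d$ vectors $\mathbf v_j\in\mathbb R^d$ *good* if each has norm at most $L$ and $\sum_j(\mathbf v_j'\boldsymbol\xi)^2\ge\|\boldsymbol\xi\|^2/L^2$ for all $\boldsymbol\xi$.

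**Lemma 4.** *Let $d\ge9$ and $\mathbf U=\sum_j\epsilon_j\mathbf v_j$, where the $\epsilon_j$ are independent signs and the nonrandom vectors $\mathbf v_j$ form $2N$ good blocks. For all $\tau>0$ and $\mathbf b\in\mathbb R^d$,*
$$\big|\mathbb Ee^{i\tau\|\mathbf U\|^2+i\mathbf b'\mathbf U}\big|\le C\rho^\kappa,\qquad\rho:=\tau+\frac1{N\tau},$$
*where $C$ depends only on $d$ and $L$.*

**Proof.** We may assume $\rho\le1$. Write $\mathbf U=\mathbf U_1+\mathbf U_2$, with $N$ blocks in each part. The characteristic function $\varphi_l$ of $\mathbf U_l$ is a product of factors $\cos(\mathbf v_j'\boldsymbol\xi)$. For $|x-y|\le1$,
$$|\cos x\cos y|\le\tfrac12\big(1+\cos(x-y)\big)\le e^{-(x-y)^2/6}.$$
Consequently,
$$|\varphi_l(\boldsymbol\xi)\varphi_l(\boldsymbol\eta)|\le e^{-cN\|\boldsymbol\xi-\boldsymbol\eta\|^2}\qquad\text{if }\|\boldsymbol\xi-\boldsymbol\eta\|\le1/L.\tag{1}$$
Let $\mathbf T$ be the difference of two independent copies of $\mathbf U_1$. Apply the Cauchy–Schwarz inequality in $\mathbf U_2$, expand the square, and integrate over $\mathbf U_2$ first:
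$$\big|\mathbb Ee^{i\tau\|\mathbf U\|^2+i\mathbf b'\mathbf U}\big|^2\le\mathbb E_{\mathbf U_2}\big|\mathbb E_{\mathbf U_1}e^{i\tau\|\mathbf U_1\|^2+i\mathbf b'\mathbf U_1+2i\tau\mathbf U_1'\mathbf U_2}\big|^2\le\mathbb E|\varphi_2(2\tau\mathbf T)|.$$

Choose a Schwartz function $g\ge0$, at least one on the unit ball, with $\mathcal Fg$ supported in $\{\|\boldsymbol\xi\|\le1/L\}$. By (1) with $\boldsymbol\eta=\mathbf 0$, for every $\mathbf x$,
$$\mathbb Eg(\mathbf T-\mathbf x)\le C\int_{\|\boldsymbol\xi\|\le1/L}\varphi_1^2\le CN^{-d/2}.$$
Thus $\mathbf T$ falls in any given ball of radius $r$ with probability at most $C(1+r)^dN^{-d/2}$.

Let $t\ge1$. Hoeffding's inequality, applied to each coordinate, gives $\mathbb P(\|\mathbf T\|>t\sqrt N)\le Ce^{-ct^2}$. Cover the ball $\{\|\boldsymbol\xi\|\le2\tau t\sqrt N\}$ by at most $C(1+\tau t\sqrt N)^d$ sets of diameter $1/L$. Within each set, by (1), the points where $|\varphi_2|>e^{-t^2}$ lie in one ball of radius $Ct/\sqrt N$. Hence
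$$\mathbb E|\varphi_2(2\tau\mathbf T)|\le Ce^{-ct^2}+C(1+\tau t\sqrt N)^d\Big(1+\frac t{\tau\sqrt N}\Big)^dN^{-d/2}\le Ce^{-ct^2}+Ct^{2d}\rho^d,$$
where the last step uses $2N^{-1/2}\le\rho$. Take $t=\rho^{-1/(4d)}$. Since $d-\frac12\ge2\kappa$, both terms are at most $C\rho^{2\kappa}$. QED

### 6.3 *The True Covariance Matrix*

**Proof of Theorem 1 (i), three moments.** Take a nonnegative kernel, for instance the normalized square of a kernel with half the Fourier support. Choose $\varepsilon=O(n^{-1/2})$ so that $k_n$ gives mass $\frac34$ to $\{\|\mathbf x\|\le\varepsilon\}$.

The density of $\mathbf G$ has surface integral at most $d$ on any sphere. To see this, bound 1 by the sum of the absolute coordinates of the unit normal, and project onto the coordinate hyperplanes. A spherical shell of width $2\varepsilon$ therefore has Gaussian probability at most $2d\varepsilon$.

Let $D:=\sup|\nu(\mathsf B)|$, over all closed balls $\mathsf B$ with arbitrary centers. Let $\mathsf B^\pm$ be $\mathsf B$ with its radius changed by $\pm\varepsilon$, a negative radius giving the empty set. For $\|\mathbf x\|\le\varepsilon$ we have $\mathsf B^--\mathbf x\subseteq\mathsf B\subseteq\mathsf B^+-\mathbf x$, and both differences lie in shells of width $2\varepsilon$. So
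$$\int|h|\ge\pm\int\nu(\mathsf B^\pm-\mathbf x)k_n(\mathbf x)\,d\mathbf x\ge\tfrac34\big(\pm\nu(\mathsf B)-2d\varepsilon\big)-\tfrac14D .$$
Taking the supremum and using Lemma 3, we get $D\le2\int|h|+3d\varepsilon=O(n^{-1/2})$. QED

**Proof of Theorem 1 (i), four moments.** Here $d\ge9$. Let $\psi(u)$ and $\psi_0(u)=(1-2iu)^{-d/2}$ be the characteristic functions of $\|\mathbf S\|^2$ and $\chi^2_d$. The law $\chi_d^2$ has a bounded density, and $\int_{n^{1/4}}^\infty|\psi_0|\,du/u=O(n^{-d/8})$. By the smoothing inequality with $T=n$, it is enough to show that
$$\int_0^{n^{1/4}}|\psi-\psi_0|\,\frac{du}u\le\frac Cn\qquad\text{and}\qquad\int_{n^{1/4}}^n|\psi|\,\frac{du}u\le\frac Cn.\tag{2}$$

*First, we treat the low frequencies.* Take a kernel with $\mathcal Fk=1$ near the origin, so that all its moments of positive order vanish. With $e_u(\mathbf x):=e^{iu\|\mathbf x\|^2}$,
$$(e_u*k_n)(\mathbf x)=e_u(\mathbf x)\int e^{iw}k(\mathbf t)\,d\mathbf t,\qquad w:=u\Big(\frac{2\mathbf x'\mathbf t}{\sqrt n}+\frac{\|\mathbf t\|^2}n\Big).$$
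The powers $w,w^2,w^3$ are polynomials in $\mathbf t$ without constant term, so they integrate to zero against $k$. Expanding $e^{iw}$ to third order gives
$$|e_u*k_n-e_u|(\mathbf x)\le Cu^4n^{-2}(1+\|\mathbf x\|^4).$$
By (M) and independence, $\mathbb E\|\mathbf S\|^4\le C$. Since $k$ and $e_u$ are even, integration against $\nu$ yields
$$\psi(u)-\psi_0(u)=\int e_uh_0+O(u^4n^{-2}).$$
As $\int h_0=0$, the integral has modulus at most $u\int\|\mathbf x\|^2|h_0|$. By Fresnel's formula, the distributional Fourier transform of $e_u$ has constant modulus $(\pi/u)^{d/2}$. The integral therefore also has modulus at most $Cu^{-d/2}\int|\mathcal Fh_0|$. Lemma 3 now gives
$$|\psi(u)-\psi_0(u)|\le Cn^{-1}\min\{u,u^{-d/2}\}+Cu^4n^{-2},$$
which proves the first bound in (2).

*Second, we introduce signs.* Let $(\mathbf y_j^*)$ be an independent copy of $(\mathbf y_j)$, and let $(\epsilon_j)$ be signs independent of each other and of both sequences. Put
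$$\mathbf v_j:=\tfrac12(\mathbf y_j-\mathbf y_j^*),\qquad\mathbf a:=\tfrac12\sum_j(\mathbf y_j+\mathbf y_j^*).$$
Then $\mathbf a+\sum_j\epsilon_j\mathbf v_j$ has the law of $\sqrt n\,\mathbf S$. Hence $|\psi|\le\mathbb E\Psi$, where
$$\Psi(u):=\Big|\mathbb E_\epsilon\exp\Big(\frac{iu}n\Big\|\mathbf a+\sum_j\epsilon_j\mathbf v_j\Big\|^2\Big)\Big|.$$

Form $\lfloor n/d\rfloor$ disjoint blocks of $d$ vectors $\mathbf v_j$. Without truncation these vectors have a nonsingular covariance matrix, so that a block is linearly independent with positive probability. Truncation alters a given block with probability tending to zero. Thus, for a large fixed $L$, a block is good with probability bounded away from zero.

By Hoeffding's inequality, there are at least $cn$ good blocks outside an event of probability at most $Ce^{-cn}$. That event contributes at most $Ce^{-cn}\ln n$ to the second integral in (2). We therefore fix $\mathbf a$ and $(\mathbf v_j)$ with at least $cn$ good blocks, and bound $\int_{n^{1/4}}^n\Psi\,du/u$ uniformly in them.

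*Third, we prove a multiplicative inequality.* For $u>v\ge0$ and an independent copy $(\epsilon_j^*)$ of the signs,
$$\Psi(u)\Psi(v)=\Big|\mathbb E\exp\Big(\frac{iu}n\Big\|\mathbf a+\sum_j\epsilon_j\mathbf v_j\Big\|^2-\frac{iv}n\Big\|\mathbf a+\sum_j\epsilon_j^*\mathbf v_j\Big\|^2\Big)\Big|.$$
Condition on the products $\epsilon_j\epsilon_j^*$, which are independent of $(\epsilon_j)$. The two sequences agree on a whole block with probability $2^{-d}$, independently across blocks. Except with probability $Ce^{-cn}$, they therefore agree on $2N$ good blocks, where $N\ge cn$.

Condition also on the signs outside these $2N$ blocks. Both sums are then translates of the same vector $\mathbf U$, of the form in Lemma 4. The phase is $\tau\|\mathbf U\|^2+\mathbf b'\mathbf U$ plus a constant, with $\tau=(u-v)/n$. We apply Lemma 4 and absorb $Ce^{-cn}$ by using $\rho\ge2N^{-1/2}$. For some constant $H\ge1$, this gives
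$$\Psi(u)\Psi(v)\le\max\Big\{\frac H{u-v},\frac{H(u-v)}n\Big\}^\kappa.\tag{3}$$

*Fourth, we integrate over level sets.* For $0<\theta<1$, put
$$E_\theta:=\{u\in[n^{1/4},n]:\Psi(u)>\theta\},\qquad r:=\theta^{2/\kappa}/H .$$
By (3), two points of $E_\theta$ at distance at most $rn$ are at distance less than $1/r$. Each interval $[jrn,(j+1)rn]$ thus meets $E_\theta$ in a set of measure at most $1/r$, and
$$\int_{E_\theta\cap[rn,n]}\frac{du}u\le\sum_{1\le j\le1/r}\frac1{jr^2n}\le\frac{1+\ln(1/r)}{r^2n}.$$
If instead $u\in E_\theta$ and $u<rn$, then (3) with $v=0$ and $\Psi(0)=1$ gives $\theta<\max\{(H/u)^\kappa,\theta^2\}$. This forces $\theta<(H/u)^\kappa$. Adding the two contributions,
$$\int_{n^{1/4}}^n\Psi\,\frac{du}u=\int_0^1\int_{E_\theta}\frac{du}u\,d\theta\le\int_{n^{1/4}}^\infty\Big(\frac Hu\Big)^\kappa\frac{du}u+\frac Cn\int_0^1\theta^{-4/\kappa}(1+|\ln\theta|)\,d\theta .$$
Both terms are $O(n^{-1})$ because $\kappa>4$. This proves the second bound in (2). QED

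## References

Bentkus, V. (2003). "On the dependence of the Berry-Esseen bound on dimension", *Journal of Statistical Planning and Inference*, Vol. 113 No. 2, pp. 385–402.

Bentkus, V. and Götze, F. (1997). "Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces", *Probability Theory and Related Fields*, Vol. 109, pp. 367–416.

Bentkus, V. and Götze, F. (1999). "Optimal Bounds in Non-Gaussian Limit Theorems for *U*-Statistics", *The Annals of Probability*, Vol. 27 No. 1, pp. 454–521.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*, Wiley.

Esséen, C.-G. (1945). "Fourier analysis of distribution functions. A mathematical study of the Laplace-Gaussian law", *Acta Mathematica*, Vol. 77, pp. 1–125.

Götze, F. (1979). "Asymptotic expansions for bivariate von Mises functionals", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 50, pp. 333–355.

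Götze, F. and Zaitsev, A. Yu. (2014). "Explicit rates of approximation in the CLT for quadratic forms", *The Annals of Probability*, Vol. 42 No. 1, pp. 354–397.

Hansen, P. R., Lunde, A., and Nason, J. M. (2011). "The Model Confidence Set", *Econometrica*, Vol. 79 No. 2, pp. 453–497.

Hoeffding, W. (1963). "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association*, Vol. 58, pp. 13–30.

Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. (2002). "The Sample Average Approximation Method for Stochastic Discrete Optimization", *SIAM Journal on Optimization*, Vol. 12 No. 2, pp. 479–502.

Martinoli, M., Seri, R., and Tonati, S. (2026). *Confidence Sets for the Sample Average Approximation of Stochastic Discrete Optimization Problems*, LEM Working Paper 2026/09, Scuola Superiore Sant'Anna.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). "Effective-dimension bounds in the central limit theorem for Euclidean balls", arXiv:2610.12722.

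Weyl, H. (1916). "Über die Gleichverteilung von Zahlen mod. Eins", *Mathematische Annalen*, Vol. 77, pp. 313–352.
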